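# A Short Proof of the Recursive Equation for the Gaussian Two-Armed Bandit with Batch Processing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kolnogorov reduced the minimax problem for a Gaussian two-armed bandit with batch processing to a recursive integro-difference equation in one real variable. We give a short self-contained proof of this result for arbitrary variances, batch size, and horizon. One likelihood ratio supplies both the cost term and the kernel of the equation. The passage to an asymptotically uniform prior is made by moving a cutoff from the unknown mean to the first observation, which also gives an explicit error bound. The proof yields the limiting Bayesian risk for every prior distribution of the difference of the means, including those that are not worst-case.

## 1. INTRODUCTION

In the Gaussian two-armed bandit problem (see [1] for background), each of $N=KM$ data items is processed by one of two actions. Action $\ell$ gives an independent normal income with unknown mean $m_\ell$ and known variance $D_\ell>0$. The items form $K$ batches of size $M$, and a single action $y_k$ is used throughout the $k$th batch. If $y_k=\ell$, the average income $x_k$ in this batch has density $f_{D_\ell/M}(x-m_\ell)$, where $f_D(x)=(2\pi D)^{-1/2}e^{-x^2/(2D)}$. A strategy $\sigma$ specifies $y_k$ as a measurable function of $x_1,\dots,x_{k-1}$ and of an independent random variable $\omega$ used for randomization.

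Write $\theta=(m_1,m_2)=(m+v,m-v)$ and $\Theta=\{\theta:|v|\le C\}$, where $0<C<\infty$. Compared with the better action, actions 1 and 2 lose $c_1(v)=2\max(-v,0)$ and $c_2(v)=2\max(v,0)$ per item. The loss function is therefore

$$L_N(\sigma,\theta)=E_{\sigma,\theta}\sum_{k=1}^K Mc_{y_k}(v),\qquad 0\le L_N\le 2NC. \tag{1.1}$$

Its integral with respect to a prior $\nu$ is denoted by $L_N(\sigma,\nu)$. The minimax and Bayesian risks are

$$R_N^M(\Theta)=\inf_\sigma\sup_\Theta L_N(\sigma,\theta),\qquad R_N^B(\nu)=\inf_\sigma L_N(\sigma,\nu). \tag{1.2}$$

The minimax formulation goes back to Robbins [2], and bounds of order $N^{1/2}$ for the risk were found in [3, 4]. An exact method for Gaussian incomes was developed by Kolnogorov, first for unit variances [5] and then in general [6]. It uses the priors

$$\nu_a(dm,dv)=(2a)^{-1}\mathbf 1\{|m|\le a\}\,dm\,\rho(dv),\qquad a\to\infty, \tag{1.3}$$

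where $\rho$ is a probability distribution on $[-C,C]$. The main result of [6] is given there in two equivalent forms, Theorems 1 and 2. For the worst-case prior, it says that the posterior risks obey a recursive equation in one real variable, that the optimal strategy begins with one batch for each action, and that the limiting Bayesian risk is an integral of the solution. The behavior as $N\to\infty$ is studied in [7].

The proof in [6] establishes continuity and shift properties of the Bayesian risk. It then compares two posterior densities by splitting the domain of integration and estimating Gaussian tails. Finally, it transforms the Bellman equation twice by explicit calculations with densities. The shortest earlier derivation known to us is in the appendix of [8]. It makes the same calculations for unit variances and symmetric $\rho$, but substitutes the flat prior formally and does not prove the limit or the optimality of the initial stage.

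The proof below rests on two short lemmas. The first reads off the whole equation from the martingale property of a likelihood ratio. The second replaces the comparison of posterior densities by the fact that an interval and its translate by $\eta$ differ in a set of length at most $2|\eta|$. No result of [5–8] is used.

The ingredients have precedents. The statistic $U$, the integral (2.2), and the normalization of the risks come from [6]. For shift-invariant sampling rules, the Brownian behavior of this statistic is due to Robbins and Siegmund [9]; see [10] for grouped observations. Lemma 1 is a version of their observation for a flat prior and arbitrary strategies. Working under a reference measure is standard in filtering and control [11]. Boundary estimates for wide uniform priors belong to the classical theory of invariant decisions [12, 13].

Section 2 contains the two lemmas. Section 3 proves the main theorem and then connects it with the minimax risk. Section 4 gives examples concerning the worst-case assumption, and Section 5 concludes.

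## 2. LOSSES UNDER AN ASYMPTOTICALLY UNIFORM PRIOR DISTRIBUTION

Let $S=(X_1,n_1,X_2,n_2)$, where $n_\ell$ is the number of items processed so far by action $\ell$ and $X_\ell$ is their total income. Put $\mathbf n=(n_1,n_2)$, $n=n_1+n_2$, and

$$n'=\frac{n_1}{D_1}+\frac{n_2}{D_2},\qquad Z=X_1n_2-X_2n_1,\qquad U=\frac Z{n'},\qquad s=s(\mathbf n)=\frac{D_1D_2n_1n_2}{n'}, \tag{2.1}$$

with $U=s=0$ when $n_1n_2=0$. The likelihood of $S$ is

$$\varphi_\theta(S)=f_{n_1D_1}(X_1-n_1m_1)\,f_{n_2D_2}(X_2-n_2m_2),$$

where a factor with $n_\ell=0$ is omitted.

For $n>0$ and any real $v$, let $p_v(S)=\int_{\mathbb R}\varphi_\theta(S)\,dm$ and $w=2v/(D_1D_2)$. If $n_1n_2=0$, then $p_v(S)=1/n$. Otherwise, the convolution formula for normal densities gives

$$p_v(S)=\frac1{n_1n_2}\,f_{D_1/n_1+D_2/n_2}\Big(\frac{X_1}{n_1}-\frac{X_2}{n_2}-2v\Big)=\frac{f_s(U-ws)}{n'}. \tag{2.2}$$

In both cases $p_v(S)/p_0(S)$ equals

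$$g(v;U,\mathbf n)=e^{wU-w^2s/2}=\exp\Big(\frac{2Uv}{D_1D_2}-\frac{2v^2n_1n_2}{D_1D_2\,n'}\Big). \tag{2.3}$$

We use the first expression in (2.3) for $n=0$ as well, and put

$$g^{(\ell)}(U,\mathbf n)=\int c_\ell(v)\,g(v;U,\mathbf n)\,\rho(dv),\qquad L_\ell=M\int c_\ell(v)\,\rho(dv).$$

For $n>0$ and a strategy $\sigma$ for the remaining $N-n$ items, define

$$J(\sigma,S)=\frac1{p_0(S)}\iint L_{N-n}(\sigma,\theta)\,\varphi_\theta(S)\,dm\,\rho(dv). \tag{2.4}$$

Up to a factor independent of $\sigma$, this is the posterior loss under the flat prior $dm\,\rho(dv)$.

In the next lemma the remaining batches are numbered from 1. The quantities $S_k,U_k,\mathbf n_k,s_k$ refer to the moment when $k$ of them have been processed, so $S_0=S$. Let $\mathcal F_k$ be generated by $\omega,x_1,\dots,x_k$. Both $y_{k+1}$ and $s_{k+1}$ are $\mathcal F_k$-measurable.

**Lemma 1.** *For every $S$ with $0<n<N$ and every $\sigma$, there is a probability measure $Q$ such that*

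$$J(\sigma,S)=E_Q\sum_{0\le k<(N-n)/M}Mg^{(y_{k+1})}(U_k,\mathbf n_k), \tag{2.5}$$

*and under which $U_{k+1}-U_k$, given $\mathcal F_k$, is normal with mean zero and variance $s_{k+1}-s_k$.*

**Proof.** Let $P_{\sigma,\theta}$ be the joint law of $\omega$ and the remaining batch averages. For real $v$, define the finite measure

$$Q_v=\frac1{p_0(S)}\int\varphi_\theta(S)\,P_{\sigma,\theta}\,dm.$$

Then $Q=Q_0$ is a probability measure. Given $\omega$, the $P_{\sigma,\theta}$-density of $x_1,\dots,x_k$, multiplied by $\varphi_\theta(S)$, is

$$\varphi_\theta(S)\prod_{j\le k}f_{D_{y_j}/M}(x_j-m_{y_j})=h_k\,\varphi_\theta(S_k).$$

Here $h_k>0$ is free of $\theta$, because both the left-hand side and $\varphi_\theta(S_k)$ contain $\theta$ only in the factor $\exp\sum_\ell(m_\ell X_\ell-n_\ell m_\ell^2/2)/D_\ell$ evaluated at $S_k$. Integration over $m$ shows that the corresponding density of $Q_v$ is $h_k\,p_v(S_k)/p_0(S)$. Hence

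$$dQ_v=g(v;U_k,\mathbf n_k)\,dQ\quad\text{on }\mathcal F_k. \tag{2.6}$$

By (1.1) and (2.4), $J(\sigma,S)=\sum_k\iint Mc_{y_{k+1}}(v)\,dQ_v\,\rho(dv)$. Together with (2.6), this gives (2.5).

The densities in (2.6) form a $Q$-martingale, since they describe restrictions of one measure. By (2.3), this says that

$$E_Q\big(e^{w(U_{k+1}-U_k)}\mid\mathcal F_k\big)=e^{w^2(s_{k+1}-s_k)/2}\quad\text{for every real }w.$$

This is the moment generating function of the stated normal law. $\triangle$

Put $A=2NC\big(C+\sqrt{\max(D_1,D_2)/M}\big)$.

**Lemma 2.** *Let $\sigma$ be a nonrandomized strategy with first action $\ell$. Let $\sigma_x$ be its continuation and $S_x$ the statistic after the observation $x_1=x$. Then*

$$\Big|L_N(\sigma,\nu_a)-L_\ell-\frac1{2a}\int_{-a}^aJ(\sigma_x,S_x)\,dx\Big|\le\frac Aa. \tag{2.7}$$

**Proof.** Consider the integral

$$\frac1{2a}\iiint L_{N-M}(\sigma_x,\theta)\,f_{D_\ell/M}(x-m_\ell)\,dx\,dm\,\rho(dv).$$

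Over the region $|m|\le a$, it equals $L_N(\sigma,\nu_a)-L_\ell$. Over the region $|x|\le a$, it equals the average of $J$ in (2.7), since $\varphi_\theta(S_x)/p_0(S_x)=f_{D_\ell/M}(x-m_\ell)$.

For fixed $\eta=x-m$, the two regions differ in a set of values of $m$ of length at most $2|\eta|$. The two integrals therefore differ by at most $2NC\,E|\eta|/a$, where $\eta$, given $v$, is normal with mean $\pm v$ and variance $D_\ell/M$. Finally, $E|\eta|\le C+\sqrt{D_\ell/M}$. $\triangle$

*Remark 1.* In [6], the probabilities of the actions depend only on the current $S$. This gives the same set of loss functions. Indeed, $S_k$ is sufficient, so the probabilities $\Pr(y_{k+1}=\ell\mid S_k)$ do not involve $\theta$. Used as a strategy, they reproduce the law of each pair $(S_k,y_{k+1})$, by induction on $k$.

## 3. THE RECURSIVE EQUATION FOR THE BAYESIAN STRATEGY AND BAYESIAN RISK

The risks studied in [6] are posterior Bayesian risks multiplied by the marginal likelihood. For the flat prior, they are

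$$\tilde R(S)=p_0(S)\inf_\sigma J(\sigma,S),\qquad \tilde R^{(\ell)}(S)=p_0(S)\inf_{\sigma:\,y_1=\ell}J(\sigma,S). \tag{3.1}$$

The same quantities for $\nu_a$, multiplied by $2a$, converge to (3.1) as $a\to\infty$, since the difference is at most $2NC\iint_{|m|>a}\varphi_\theta(S)\,dm\,\rho(dv)$.

Put $\mathbf n^{(1)}=(n_1+M,n_2)$, $\mathbf n^{(2)}=(n_1,n_2+M)$, and

$$\Delta_\ell=s(\mathbf n^{(\ell)})-s(\mathbf n)=\frac{MD_\ell\,n_{3-\ell}^2}{n'(n'+M/D_\ell)},$$

with $\Delta_\ell=0$ for $n=0$. Define $R(U,\mathbf n)=0$ for $n=N$, and for $n<N$ let

$$\begin{aligned}
R(U,\mathbf n)&=\min_{\ell=1,2}R^{(\ell)}(U,\mathbf n),\\
R^{(\ell)}(U,\mathbf n)&=Mg^{(\ell)}(U,\mathbf n)+\big(R(\cdot,\mathbf n^{(\ell)})*f_{\Delta_\ell}\big)(U).
\end{aligned} \tag{3.2}$$

Here $*$ denotes convolution and $f_0$ is the unit mass at zero. All these functions are nonnegative and grow at most exponentially in $U$, so the convolutions are finite. Put

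$$V=L_1+L_2+\int f_{s(M,M)}(U)\,R(U,M,M)\,dU,\qquad s(M,M)=\frac{MD_1^2D_2^2}{D_1+D_2}. \tag{3.3}$$

Call an action *minimizing* if it attains the minimum in (3.2); ties may be broken by any fixed measurable rule depending on $(U,\mathbf n)$. Let $\sigma^\rho$ use actions 1 and 2 for the first two batches and minimizing actions afterwards. Adding a constant to all incomes does not change $U$, so $L_N(\sigma^\rho,\theta)$ does not depend on $m$.

**Theorem 1.** *Let $N>2M$, and let $\rho$ be any probability distribution on $[-C,C]$.*

*(a) For every $S$ with $0<n<N$,*

$$\tilde R^{(\ell)}(S)=p_0(S)\,R^{(\ell)}(U,\mathbf n),\qquad \tilde R(S)=p_0(S)\,R(U,\mathbf n), \tag{3.4}$$

*and it is optimal to continue from $S$ with minimizing actions.*

*(b) The limit $R_N^B(\rho)=\lim_{a\to\infty}R_N^B(\nu_a)$ exists, and*

$$R_N^B(\rho)=\min\{V,KL_1,KL_2\},\qquad |R_N^B(\nu_a)-R_N^B(\rho)|\le A/a. \tag{3.5}$$

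*Moreover, $L_N(\sigma^\rho,\nu_a)=V$ for all $a$, and $L_N(\sigma,\nu_a)\ge V-A/a$ for every $\sigma$ whose first two actions differ.*

*(c) If $\rho$ is worst-case, that is, if it maximizes $R_N^B(\rho)$, then $R_N^B(\rho)=V$. Thus $\sigma^\rho$ attains the limiting Bayesian risk.*

**Proof.** (a) Let $T_k$ be the conditional $Q$-expectation, given $\mathcal F_k$, of the sum of the terms in (2.5) with indices at least $k$. At the end of the horizon, $T_k$ and $R$ both vanish. If $T_{k+1}\ge R(U_{k+1},\mathbf n_{k+1})$, then Lemma 1 and (3.2) give

$$T_k=Mg^{(y_{k+1})}(U_k,\mathbf n_k)+E_Q(T_{k+1}\mid\mathcal F_k)\ge R^{(y_{k+1})}(U_k,\mathbf n_k)\ge R(U_k,\mathbf n_k).$$

By backward induction this holds for all $k$. The first inequality is an equality if all actions after $y_{k+1}$ are minimizing, and the second is an equality if $y_{k+1}$ is minimizing. Since $J(\sigma,S)=E_QT_0$, part (a) follows.

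(b) A randomized strategy is an average of nonrandomized ones, so it suffices to consider the latter. After the first batch $U=0$, whatever $x_1$ is. By (a) and Lemma 2, $R_N^B(\nu_a)$ is therefore within $A/a$ of

$$\min\{L_1+R(0,M,0),\;L_2+R(0,0,M)\}. \tag{3.6}$$

If the first two actions are required to differ, the same argument replaces (3.6) by $L_1+R^{(2)}(0,M,0)=L_2+R^{(1)}(0,0,M)=V$. This gives the lower bound $V-A/a$, and also $|L_N(\sigma^\rho,\nu_a)-V|\le A/a$. The loss of $\sigma^\rho$ does not depend on $a$, so it equals $V$.

It remains to evaluate (3.6). Let $I(\mathbf n)$ be the mean of $R(U,\mathbf n)$ when $U$ has law $f_{s(\mathbf n)}$. Under this law $g(v;U,\mathbf n)$ has mean 1. Averaging the inequality $R\le R^{(1)}$ thus gives $I(\mathbf n)\le L_1+I(\mathbf n^{(1)})$. Hence the numbers $V_j=jL_1+L_2+I(jM,M)$ satisfy

$$V=V_1\le V_2\le\dots\le V_{K-1}=(K-1)L_1+L_2. \tag{3.7}$$

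For $n_2=0$ and $1\le j<K$, equation (3.2) reads

$$R(0,jM,0)=\min\{L_1+R(0,(j+1)M,0),\;L_2+I(jM,M)\}.$$

So the first entry in (3.6) is $\min\{V_1,\dots,V_{K-1},KL_1\}=\min\{V,KL_1\}$. Interchanging the actions shows that the second is $\min\{V,KL_2\}$. This proves (3.5).

(c) Suppose that $R_N^B(\rho)<V$, say $R_N^B(\rho)=KL_1$. By (3.7), $L_1<L_2$, so $KL_1$ is strictly the smallest of the three entries in (3.5). Replace $\rho$ by $(1-t)\rho+t\check\rho$, where $\check\rho$ is the image of $\rho$ under $v\mapsto-v$. Then $L_1$ increases by $t(L_2-L_1)$. The quantities $L_2$ and $V$ are monotone and positively homogeneous in the measure $\rho$, so they keep at least the fraction $1-t$ of their values. For small $t>0$ the minimum in (3.5) increases, and $\rho$ is not worst-case. $\triangle$

Theorem 1 contains Theorem 2 of [6]. Theorem 1 of [6] is the same assertion written in the variable $Z$, as follows.

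**Corollary.** *For $n_1,n_2\ge M$, the risks (3.1) depend only on $(Z,\mathbf n)$. We have $\tilde R=0$ for $n=N$. For $n<N$, we have $\tilde R=\min_\ell\tilde R^{(\ell)}$ and*

$$\begin{aligned}
\tilde R^{(\ell)}(Z,\mathbf n)={}&M\int c_\ell(v)\,f_{D_1D_2n_1n_2n'}(Z-2vn_1n_2)\,\rho(dv)\\
&+\frac{n_\ell+M}{n_{3-\ell}}\int\tilde R(Z+z,\mathbf n^{(\ell)})\,f_{MD_\ell n_\ell(n_\ell+M)}\Big(\frac{MZ-n_\ell z}{n_{3-\ell}}\Big)\,dz.
\end{aligned} \tag{3.8}$$

*Furthermore, $V=L_1+L_2+\int\tilde R(Z,M,M)\,dZ$.*

**Proof.** By (2.2) and (3.4), $\tilde R^{(\ell)}=f_s(U)R^{(\ell)}/n'$ and $\tilde R\,dZ=f_s(U)R\,dU$. This gives every assertion except (3.8).

To obtain (3.8), multiply the second line of (3.2) by $f_s(U)/n'$. The cost term takes the required form by (2.2). In the convolution, write the argument of $R$ as $u=(Z+z)/(n'+M/D_\ell)$, and put

$$q=\frac s{s+\Delta_\ell}=\frac{n_\ell(n'+M/D_\ell)}{(n_\ell+M)n'},\qquad b=\frac{n'(n_\ell+M)}{n_{3-\ell}}.$$

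Factoring a bivariate normal density in the two possible orders gives

$$f_s(U)\,f_{\Delta_\ell}(u-U)=f_{s+\Delta_\ell}(u)\,f_{q\Delta_\ell}(U-qu).$$

Now $f_{s+\Delta_\ell}(u)R(u,\mathbf n^{(\ell)})\,du=\tilde R(Z+z,\mathbf n^{(\ell)})\,dz$. Rescale the remaining factor by $f_D(x)=bf_{b^2D}(bx)$. Since $b^2q\Delta_\ell=MD_\ell n_\ell(n_\ell+M)$ and $b(U-qu)=(MZ-n_\ell z)/n_{3-\ell}$, this gives (3.8). $\triangle$

This completes the proof of the main result in both forms. In [6], its link with the minimax risk relies on a minimax theorem taken from [5]. For completeness, we derive the link by the usual separation argument.

**Theorem 2.** *For $N>2M$, a worst-case distribution $\rho_0$ exists, and*

$$R_N^M(\Theta)=R_N^B(\rho_0)=V(\rho_0).$$

*In particular, the priors (1.3) with $\rho=\rho_0$ are asymptotically worst-case among all priors on $\Theta$.*

**Proof.** Consider the strategies whose loss does not depend on $m$, and let $\mathcal L$ be the set of their loss functions of $v\in[-C,C]$. These functions are continuous by (1.1) and Scheffé's lemma. The set $\mathcal L$ is convex because strategies can be mixed. Put $r=\inf_{F\in\mathcal L}\max F$. No Bayesian risk exceeds the minimax risk, so

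$$R_N^B(\rho)\le R_N^M(\Theta)\le r\quad\text{for every }\rho. \tag{3.9}$$

In the space of continuous functions on $[-C,C]$, the open convex set $O=\{F:\max F<r\}$ is disjoint from $\mathcal L$. By the Hahn–Banach theorem, there is a nonzero continuous linear functional whose supremum on $O$ is at most its infimum on $\mathcal L$. Being bounded above on $O$, it is positive. By the Riesz theorem it is, after normalization, integration against a probability measure $\rho_0$. Its supremum on $O$ is then $r$, so $\int F\,d\rho_0\ge r$ for all $F\in\mathcal L$.

Apply this to $\sigma^{\rho_0}$ and to the two constant strategies. For $\rho=\rho_0$, their average losses are the three entries in (3.5), so $R_N^B(\rho_0)\ge r$. The theorem now follows from (3.9) and Theorem 1(c). $\triangle$

*Remark 2.* The scaling property in [6] can be seen directly. The observation $M^{1/2}x_k$ has mean $M^{1/2}m_\ell$ and variance $D_\ell$, and $Mc_\ell(v)=M^{1/2}c_\ell(M^{1/2}v)$. So the minimax risk for $K$ batches of size $M$ on $|v|\le CM^{-1/2}$ is $M^{1/2}$ times the minimax risk for $K$ single items on $|v|\le C$.

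## 4. EXAMPLES

The assumption on $\rho$ in Theorem 1(c), which is also invoked in the proof of Lemma 4 in [6], cannot simply be dropped. If $(K-1)L_1<L_2$, then $KL_1<L_1+L_2\le V$. In this case, always using action 1 is strictly better than trying both actions. An example is the two-point distribution with $\rho(\{-C\})=\varepsilon$ and $\rho(\{C\})=1-\varepsilon$, where $0<\varepsilon<1/K$. Formula (3.5) shows that, in the limit, $\sigma^\rho$ can be improved on only when a constant strategy is optimal.

This exception does not affect the computations in [6]. The priors tabulated there put masses $\rho_1$ and $1-\rho_1$ at $-d_1N^{-1/2}$ and $d_2N^{-1/2}$. For them,

$$N^{-1/2}KL_1=2d_1\rho_1,\qquad N^{-1/2}KL_2=2d_2(1-\rho_1).$$

Both numbers exceed $0.98$ in every row of that table, while the reported values of $N^{-1/2}V$ are at most $0.65$.

## 5. CONCLUSION

After the common mean is integrated out, the likelihood ratio for the difference of the means is $e^{wU-w^2s/2}$ under every strategy. This fact determines the state variable, the cost, and the Gaussian kernel of the recursive equation. Moving the cutoff from $m$ to the first observation justifies the flat prior with an error of at most $A/a$. Together, these two steps give Kolnogorov's theorem and its extension (3.5) to an arbitrary distribution $\rho$.
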